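# Cut and Restart: A Short Proof that Maximal Cut is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief contraction in *linear temporal logic* (LTL) can be guided by a preference relation on traces, given as a Büchi-Mealy automaton. The condition that makes such a contraction succeed is *maximal cut*. Gaißer, Klumpp and Ribeiro proved it undecidable by simulating linear bounded automata and invoking the undecidability of their immortality problem. We give a shorter proof, directly from Post's correspondence problem. It uses two rules on pairs of words, adapted from term rewriting, and no machine simulation. The proof works over every fixed finite, non-empty set of atomic propositions, and it also shows that well-foundedness is undecidable.

## 1. Introduction

An agent *contracts* a belief when it gives that belief up while retaining as much else as it can [1]. In LTL, it can do so by admitting the most plausible traces that falsify the belief. Such traces need not exist, since every candidate may be beaten by another. The *maximal cut* condition excludes this situation [11]. Klumpp and Ribeiro [7] showed that the resulting contraction is computable when the preference relation satisfies maximal cut and is recognised by a *Büchi-Mealy automaton*.

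Gaißer, Klumpp and Ribeiro [4, Theorem 27] then proved that maximal cut is undecidable for these automata. Their starting point is the undecidability of *immortality* for linear bounded automata, for which they cite Hooper [6]; see also Caron [3] for related results. They encode machine configurations as traces, with a set of propositions that depends on the machine, and build an automaton for each kind of transition. The space bound then confines an infinite run to finitely many configurations, which an LTL formula can describe.

Two demands must be met in such a reduction. When maximal cut should hold, one must control the ascending chains from *every* configuration, including those that no proper computation reaches. In [4], the immortality theorem does this work. When maximal cut should fail, an infinite chain is not enough, because the set without maximal elements must be LTL-definable. For this reason, hardness results for infinite paths in automatic graphs, such as that of Kuske and Lohrey [8], do not by themselves give the theorem.

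We meet both demands with two rules. One shortens a pair of words, and the other restarts from the empty pair. Every infinite path, wherever it begins, must then return to the empty pair again and again, and so contains a finite cycle. This way of turning Post's correspondence problem into a termination problem comes from term rewriting; see Lescanne [9], Zantema [12] and Geser et al. [5]. The last step, describing a finite cycle by a disjunction of formulae that use only "next", is taken from [4]. Our contribution is to observe that a small Büchi-Mealy automaton over one proposition can perform the two rules, so that linear bounded automata and the immortality theorem are no longer needed.

*Contributions and roadmap.* Section 2 recalls the definitions. Section 3 contains the proof:

- Section 3.1 introduces the two rules and relates them to Post's problem (Lemma 4).
- Section 3.2 implements them by an automaton (Lemma 6).
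- Section 3.3 derives the undecidability of maximal cut and of well-foundedness (Theorem 7).

The only result that the proof imports is Post's theorem in its original form. Section 4 concludes.

## 2. LTL and Preference Relations

We use the notation of [4]. Let $AP$ be any finite, non-empty set of atomic propositions, and let $\Sigma=\mathcal P(AP)$. A *trace* is a word $\tau=a_0a_1\cdots\in\Sigma^\omega$. We write $\|\varphi\|$ for the set of traces that satisfy an LTL formula $\varphi$, and call $\varphi$ a *tautology* if $\|\neg\varphi\|=\emptyset$. Apart from the Boolean connectives, we need only the formulae $\mathbf X^i p$ with $p\in AP$. The trace $\tau$ satisfies $\mathbf X^ip$ if and only if $p\in a_i$.

A *Büchi automaton* [2] is a nondeterministic finite automaton on infinite words. It accepts a word if some run on that word visits a *recurrence state* infinitely often.

**Definition 1 (Büchi-Mealy Automata [7]).** A *Büchi-Mealy automaton* (BMA) $B$ is a Büchi automaton with alphabet $\Sigma\times\Sigma$. Its relation $\mathcal R(B)$ consists of the pairs $(a_0a_1\cdots,\ b_0b_1\cdots)$ such that $B$ accepts $(a_0,b_0)(a_1,b_1)\cdots$.

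For a relation $\prec$ on traces and $X\subseteq\Sigma^\omega$, let $\max_\prec X$ be the set of all $\tau\in X$ for which no $\tau'\in X$ satisfies $\tau\prec\tau'$. We consider two conditions.

**(Maximal Cut)** $\max_\prec\|\neg\varphi\|\neq\emptyset$ for every LTL formula $\varphi$ that is not a tautology.

**(Well-Founded)** There is no infinite chain $\tau_0\prec\tau_1\prec\cdots$.

The second condition implies the first, because a non-empty set without a maximal element contains an infinite chain.

## 3. On Deciding Maximal Cut

### 3.1. Cut and Restart

Let $W=\{\mathsf a,\mathsf b\}^*$, and let $\varepsilon$ be the empty word. An instance of *Post's correspondence problem* (PCP) is a finite set $P$ of pairs of non-empty words from $W$. A *solution* is a sequence $(u_1,v_1),\dots,(u_n,v_n)$ of pairs from $P$, with $n\ge1$ and repetitions allowed, such that $u_1\cdots u_n=v_1\cdots v_n$.

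**Proposition 2 (Post [10]).** *It is undecidable whether a given PCP instance has a solution.*

**Definition 3.** For a PCP instance $P$, the directed graph $G_P$ has vertex set $W\times W$ and the following edges:

$$
\begin{aligned}
\textbf{(Cut)}&& (xu,\,yv)&\to(x,y) &&\text{for } (u,v)\in P \text{ and } x,y\in W,\\
\textbf{(Restart)}&& (\varepsilon,\varepsilon)&\to(w,w) &&\text{for } w\in W\setminus\{\varepsilon\}.
\end{aligned}
$$

Paths in $G_P$ may repeat vertices.

**Lemma 4.** *If $P$ has a solution, then $G_P$ has a cycle. If $P$ has no solution, then $G_P$ has no infinite path.*

*Proof.* Given a solution with $w=u_1\cdots u_n=v_1\cdots v_n$, restart from $(\varepsilon,\varepsilon)$ to $(w,w)$ and cut off $(u_n,v_n),\dots,(u_1,v_1)$ in this order. This leads back to $(\varepsilon,\varepsilon)$.

Now suppose that $G_P$ has an infinite path. Cuts shorten the words, so the path contains infinitely many restarts. Between two consecutive restarts, it leads from some $(w,w)$ with $w\ne\varepsilon$ to $(\varepsilon,\varepsilon)$ by cuts alone. The pairs that are cut off, read in reverse order, form a solution. ∎

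### 3.2. From Pairs of Words to Traces

Fix $p\in AP$. We read a trace as a sequence of bits, with $1$ where $p$ holds and $0$ elsewhere. The bits at positions $0,2,4,\dots$ form its *even track*, and the remaining bits form its *odd track*. From now on, we identify $\mathsf a$ with $10$ and $\mathsf b$ with $11$. To a vertex $s=(x,y)$ we assign the set

$$
[s]=\{\tau\in\Sigma^\omega \mid \text{the even track of $\tau$ begins with $x0$, and the odd track with $y0$}\}.
$$

These sets have two properties.

- **They are pairwise disjoint.** If a track begins with $x0$ for some $x\in W$, then $x$ is determined: divide the track into blocks of two bits, and stop before the first block that starts with $0$.
- **They are non-empty and LTL-definable.** Membership in $[s]$ prescribes one bit at each of finitely many distinct positions. Hence $[s]=\|\psi_s\|$ for a satisfiable conjunction $\psi_s$ of formulae $\mathbf X^ip$ and $\neg\mathbf X^ip$.

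We define the preference relation

$$
{\prec_P}\;=\bigcup_{s\to t\text{ in }G_P}[s]\times[t].
$$

**Example 5.** The instance $P=\{(\mathsf{ab},\mathsf a),(\mathsf a,\mathsf{ba})\}$ has a solution, since $\mathsf{ab}\cdot\mathsf a=\mathsf a\cdot\mathsf{ba}$. The corresponding cycle is

$$
(\varepsilon,\varepsilon)\to(\mathsf{aba},\mathsf{aba})\to(\mathsf{ab},\mathsf a)\to(\varepsilon,\varepsilon).
$$

The vertex $(\mathsf{ab},\mathsf a)$ requires the tracks to begin with $10110$ and $100$. The last edge therefore places every trace that begins with $1100101{?}0$ below every trace that begins with $00$. Here and below, $?$ stands for an arbitrary bit.

**Lemma 6.** *From $P$ we can compute a BMA $B_P$ with $\mathcal R(B_P)={\prec_P}$.*

*Proof.* We give one automaton for the restarts and one for the cuts by each $(u,v)\in P$. Then $B_P$ is their disjoint union. Each of these automata combines two *prefix tests*. A prefix test for a regular language $L$ is a finite automaton for $L$ with a self-loop on every letter added at each final state. As a Büchi automaton, it accepts exactly the inputs that begin with a word of $L$.

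*Restart.* A pair $(\tau,\tau')$ arises from a restart if and only if $\tau$ begins with $00$ and $\tau'$ begins with a word of $(1100\mid1111)^+\,00$. The automaton runs these two tests in parallel.

*Cut by $(u,v)$.* For bit strings $\alpha,\beta$ of equal length, write $\alpha/\beta$ for the word of their pairs of corresponding bits. For $z\in W$, let

$$
L_z=(10/10\ \mid\ 11/11)^*\ \big(z0\,/\,0\,{?}^{|z|}\big),
$$

where $|z|$ counts bits. A pair of tracks begins with a word of $L_z$ if and only if, for some $x\in W$, the first track begins with $xz0$ and the second with $x0$. In (Cut), the words $x$ and $y$ are chosen independently. Hence $(\tau,\tau')$ arises from a cut by $(u,v)$ if and only if its pair of even tracks passes the test for $L_u$ and its pair of odd tracks passes the test for $L_v$. The automaton stores a state of each test and a parity bit, and feeds its input letters to the two tests alternately.

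In both cases, the recurrence states are those in which both tests are in a final state. ∎

### 3.3. Undecidability of Maximal Cut

**Theorem 7.** *For every fixed finite, non-empty set $AP$, the following problem is undecidable.*

> *Input:* a BMA $B$ over $AP$.
>
> *Output:* whether $\mathcal R(B)$ satisfies **(Maximal Cut)**.

*The same holds with* **(Well-Founded)** *in place of* **(Maximal Cut)**.

*Proof.* We show that $\prec_P$ satisfies both conditions if $P$ has no solution, and neither condition otherwise. The theorem then follows from Proposition 2 and Lemma 6.

Suppose that $P$ has no solution. Since the sets $[s]$ are disjoint, an infinite chain $\tau_0\prec_P\tau_1\prec_P\cdots$ would determine an infinite path $s_0\to s_1\to\cdots$ with $\tau_i\in[s_i]$. By Lemma 4, there is no such path. So $\prec_P$ satisfies (Well-Founded), and therefore (Maximal Cut).

Suppose that $P$ has a solution. By Lemma 4, $G_P$ has a cycle. Let $C$ be its finite set of vertices, and put

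$$
\varphi=\neg\bigvee_{s\in C}\psi_s,\qquad\text{so that}\qquad \|\neg\varphi\|=\bigcup_{s\in C}[s].
$$

This set is non-empty, so $\varphi$ is not a tautology.¹ Every $s\in C$ has a successor $t\in C$, and every trace in $[s]$ lies below every trace in the non-empty set $[t]$. Thus $\max_{\prec_P}\|\neg\varphi\|=\emptyset$. So $\prec_P$ violates (Maximal Cut), and therefore (Well-Founded). ∎

¹ The same holds if tautologies are defined through finite Kripke structures, as in [4]. Each set $[s]$ contains an eventually constant trace, and such a trace is generated by a finite Kripke structure.

The reduction also recovers two refinements noted in [4]. First, the formula $\varphi$ uses no temporal operator other than $\mathbf X$. The problem therefore stays undecidable if maximal cut is required only for such formulae. Second, we have the following.

**Observation 8.** *For every fixed finite, non-empty set $AP$, the set of BMA whose relation satisfies* **(Maximal Cut)** *is not semi-decidable.*

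*Proof.* Solvability of PCP instances is semi-decidable, so by Proposition 2 unsolvability is not. The map $P\mapsto B_P$ reduces unsolvability to (Maximal Cut). ∎

As explained in [4], this is why no effective system of constructions can generate exactly the BMA relations that satisfy maximal cut.

## 4. Conclusion

Maximal cut is undecidable already for automata that inspect one proposition and accept on the basis of a finite prefix. It suffices that they can check the deletion of fixed suffixes from two words, and the replacement of two empty words by two equal ones. A solution to Post's problem then yields a finite cycle, which LTL can describe, while an unsolvable instance yields a well-founded relation.

Our proof does not answer the question, left open in [4], of whether maximal cut remains undecidable for relations that also satisfy *mirroring*. That condition requires incomparable traces to lie below the same traces. It fails for $\prec_P$, because $\{p\}^\omega$ is incomparable with every trace although $\prec_P$ is non-empty.

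## Declaration on Generative AI

This paper, including its proofs, was written by an AI system.
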